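# Algebraic Convergence of Deflated CG in the Shale Layers of a Model Problem with Extreme Contrasts

Claude

*Autonomous unpublished manuscript*

Deflation with one vector per buried sand layer bounds the condition number of a layered diffusion problem independently of the permeability ratio ε. We ask whether it also makes the convergence of the pressure independent of ε, and show that it does not. We consider the five-point scheme with mesh size 1/N on a rectangle with straight layers, a Gaussian start vector, and exact arithmetic. For diagonal scaling and almost every width, the energy error after tN iterations is exp(−t^{2+o(1)}) with high probability, while a shale component of the error is still t^{−γ+o(1)}. The exponent γ is explicit. This holds for large t up to nearly min(N^{1/20}, √log(1/ε)). On fine meshes, and for tolerances between ε and (log(1/ε))^{−γ/2}, the method therefore needs N(log(1/ε))^{1/2+o(1)} iterations, a number that also suffices without deflation. A weaker obstruction is proved for the IC preconditioner when one shale layer is thick. With either preconditioner, Chebyshev iteration and GMRES satisfy maximum norm bounds independent of ε.

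*Key Words:* porous media; conjugate gradients; deflation; discontinuous coefficients; Ritz values; true error; termination criterion.

## 1. INTRODUCTION

A sedimentary basin consists of sandstone and shale layers whose permeabilities differ by many orders of magnitude. A computed fluid pressure should be accurate in both kinds of rock. The conjugate gradient method (CG), however, minimizes an energy in which the shale has the very small weight ε.

Vuik, Segal, and Meijerink [16] observed that preconditioned CG can appear to have converged for such problems while the true, unweighted error is still large. They traced this to one small eigenvalue per buried sand layer and removed these eigenvalues by deflation. The energy error then decreases at a rate independent of ε. Passing from the energy norm to the true error costs a factor $\varepsilon^{-1/2}$, so the classical estimate guarantees a true error δ only after $O(N\log(1/(\varepsilon\delta)))$ iterations. Is this remaining dependence on ε a defect of the estimate or a property of the method?

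We show that it is a property of the method. The model and the projection vectors of [16] are recalled in Section 2. Sections 3–5 treat diagonal scaling, a Gaussian start vector, and almost every width of the domain. With high probability, after $k=tN$ iterations,

$$\text{energy error}=\exp(-t^{2+o(1)}),\qquad \text{amplitude of a shale mode}=t^{-\gamma+o(1)},$$

provided that $t$ is large, at most $N^{1/20}$, and somewhat below $\sqrt{\log(1/\varepsilon)}$ (Theorem 5.1). For layers of width $W$ and equal thickness $a$ one can take $\gamma=\pi W/a$. For a thick shale layer γ is arbitrarily small. The reason is that CG places its low Ritz values on the spectrum of the sand. A shale mode with eigenvalue μ is then damped by roughly $\exp(-\mu\sum1/\theta_j)$, where the $\theta_j$ are the Ritz values, and this sum grows only logarithmically. Corollary 5.1 gives the resulting iteration count.

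In Section 6 we show that deflated ICCG also loses the full factor $\varepsilon^{-1/2}$, up to powers of $N$, if one shale layer is thick. In Section 7 the dependence on ε is removed by changing only the iteration polynomial.

Deflated CG goes back to [12]. It is analyzed further in [7, 10, 17], mainly through the effective condition number. Without deflation, a few small eigenvalues cost at most a number of iterations logarithmic in the contrast [9, 18], and bounds for several clusters are given in [13]. The limiting block structure of the matrix is used in [1]. These works give upper bounds, and we know of no earlier lower bound on the convergence of the true error in the shale. Accuracy independent of the contrast has been obtained with other algorithms: by Laplace preconditioning with a special start vector [2], and, with regard to rounding errors, in [5, 15].

Several ideas in the proofs have earlier sources. The link between converged Ritz values and superlinear convergence is due to [14], and the role of the eigenvalue density to [3]. That CG hardly sees eigenvalues of small weight is discussed in [8]. Lemma 4.2 is an analogue, for a two-dimensional spectrum, of the Coppersmith–Rivlin inequality [6].

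## 2. STATEMENT OF THE PROBLEM

We solve $-\mathrm{div}(\sigma\nabla p)=f$ on a rectangle with horizontal coordinate $x$ and depth $y\in[0,H]$. The pressure is prescribed at $y=0$, and there is no flux through the other sides. From the top down the layers are $S_0,T_1,S_1,\dots,T_n,S_n$, with $n\ge1$. The sand layer $S_l$ has $\sigma=1$ and integer thickness $a_l\geq 1$. The shale layer $T_l$ has $\sigma=\varepsilon\in(0,1]$ and integer thickness $b_l\geq 1$.

The mesh has square cells of size $h=1/N$ in $N_x=\lfloor WN\rfloor$ columns. Bilinear elements with corner quadrature, as in [16], give the matrix $A$ with

$$\|v\|_A^2=v^TAv=\tfrac12\sum_{\text{cells}}\sigma\sum_{\text{edges }ij}(v_i-v_j)^2,$$

where $v=0$ at $y=0$. Let $D$ be the diagonal of $A$.

We write $(u,v)$ for the trapezoidal approximation of $\int uv$ and $\|\cdot\|$ for its norm. The *true error* is measured in this norm. If $\bar\sigma$ is the mean of σ over the cells at a node, the weighted product is $\langle u,v\rangle=(\bar\sigma u,v)=h^2u^TDv/4$, with norm $\|\cdot\|_\sigma$. The same symbols are used for functions of $y$ alone, and a subscript $S$ or $T$ denotes the trapezoidal rule on one layer.

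The constants $c,C>0$ may depend on the thicknesses, on $W$, and on the parameters $s$ and $\zeta_*$ below. They never depend on $N$, ε, or $k$. Throughout, $N$ is sufficiently large. Poincaré's inequality gives

$$\|v\|_\sigma\le\|v\|\le C\varepsilon^{-1/2}\|v\|_A. \tag{1}$$

**The method.** The projection vector $w_l$, $1\le l\le n$, is 1 on $S_l$, 0 on the other sand layers, and linear in $y$ in the shale. Let $V=[w_1\dots w_n]$ and $P=I-V(V^TAV)^{-1}V^TA$. Let $\Delta_l(v)$ be the horizontal mean of $v$ at the bottom of $T_l$ minus that at its top. Then $w_l^TAv=\varepsilon hN_x(\Delta_l/b_l-\Delta_{l+1}/b_{l+1})$, where the last term is absent for $l=n$. Hence

$$\mathcal X:=\operatorname{range}P=\{v:\Delta_l(v)=0\text{ for all }l\},\qquad Pv=v-\sum_l(\Delta_1+\dots+\Delta_l)(v)\,w_l. \tag{2}$$

For a preconditioner $M$, the operator $B=4N^2PM^{-1}A$ is self-adjoint and positive on $\mathcal X$ in the $A$-inner product. If $e$ is the error of the start vector, deflated CG (algorithm DICCG2 of [16], with its final correction) has the errors

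$$e_k=R_k(B)Pe,$$

where $R_k$ minimizes $\|e_k\|_A$ subject to $\deg R_k\le k$ and $R_k(0)=1$. We always write $t=k/N$.

**The start vector.** Let $\chi_i(x)$, $0\le i\le N_x$, be the normalized functions $\cos\xi_ix$ with $\xi_i=i\pi/(hN_x)$. Let $\hat\chi_j(y)$, $0\le j<NH$, be the normalized functions $\sin((j+\frac12)\pi y/H)$. We fix $s\ge0$ and take

$$e=\sum_{i,j}g_{ij}(1+i+j)^{-s}\chi_i\hat\chi_j \tag{3}$$

with independent standard normal $g_{ij}$. This vector does not depend on ε. For $s=0$ it is white noise, and for $s>1$ its norm is of order one.

**The exponent.** The vertical frequencies of the isolated sand layers are

$$Z_0=\{(j+\tfrac12)\pi/a_0:j\ge0\},\qquad Z_l=\{j\pi/a_l:j\ge0\}\quad(l\ge1).$$

Their union $Z$ has period π. Let $a_{\rm e}$ be the number of points of $Z$ in $[0,\pi)$. It is the total sand thickness, reduced for frequencies shared by several layers.

A frequency $\zeta_*=j\pi/b_l>0$ of the shale layer $T_l$ is called *exposed* if

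- (a) $\zeta_*\notin Z$, or
- (b) $\zeta_*\in Z_{l-1}\cup Z_l$.

The frequency π is always exposed. We fix an exposed $\zeta_*$. Let $\varphi(y)$ be the normalized sine of this frequency on $T_l$, vanishing at both interfaces and extended by zero. Put

$$\gamma=\frac{Wa_{\rm e}\zeta_*^2}{2\pi}. \tag{4}$$

## 3. ANALYSIS OF THE DEFLATED MATRIX

In Sections 3–5 we take $M=D$. The operator $\hat B=4N^2D^{-1}AP$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Since $P\hat B=BP$, its positive eigenvalues are those of $B$.

Put $[\zeta]=2N\sin(\zeta/2N)$. Separation of variables gives a $\langle\cdot,\cdot\rangle$-orthonormal eigenbasis $v=\chi_i(x)u(y)$ with eigenvalues

$$\lambda_v=[\xi_i]^2+[\zeta]^2,\qquad 0\le\zeta\le\pi N.$$

We call $u$ a vertical eigenvector and ζ its frequency. By (2) there are two vertical problems, a deflated one for $i=0$ and an undeflated one for $i\ge1$. The statements below apply to both. With $c_v=\langle e,v\rangle$,

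$$e_k=P\sum_{\lambda_v>0}c_vR_k(\lambda_v)v,\qquad \|e_k\|_A^2=\sum\lambda_vc_v^2R_k(\lambda_v)^2. \tag{5}$$

LEMMA 3.1. *A unit interval contains at most $C$ vertical frequencies. The eigenvalues of $B$ are at most $8N^2$, and the $j$th smallest is at least $j/C_1$ for a constant $C_1\ge1$.*

*Proof.* Requiring $u=0$ at the $2n$ interfaces changes the counting function by at most $2n$. It also decouples the layers, whose frequencies form arithmetic progressions. This proves the first claim, and shows that at most $C(1+X)$ eigenvalues lie below $X$. The upper bound follows from $AP\le A\le2D$.

It remains to bound the positive eigenvalues away from zero, which is clear for $i\ge1$. For $i=0$ let $u$ be orthogonal to the kernel and $z=Pu$. Then $\|u\|_\sigma\le\|z-V\alpha\|_\sigma$ for every α. Let $\alpha_l$ be the value of $z$ at the top of $S_l$. Then $|z-V\alpha|$ is at most $\int_{S_l}|z'|$ on $S_l$ and at most $\int_{S_{l-1}\cup T_l}|z'|$ on $T_l$. Thus $\|u\|_\sigma^2\le C\int\sigma z'^2$. ∎

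Number the nodes of a layer from one of its ends. Since $AV$ vanishes off the interfaces, $u_{j-1}+u_{j+1}=2u_j\cos\zeta h$ inside the layer. With the outward flux $\partial u=N(u_0\cos\zeta h-u_1)$ this gives

$$u_j=u_0\cos j\zeta h-h\,\partial u\,\frac{\sin j\zeta h}{\sin\zeta h}. \tag{6}$$

If ψ satisfies the same recurrence with frequency $\zeta_0$, summation by parts gives

$$([\zeta]^2-[\zeta_0]^2)(u,\psi)_{\rm layer}=\sum_{\rm ends}(u\,\partial\psi-\psi\,\partial u). \tag{7}$$

The *modes* of $S_l$ are its normalized cosines (sines for $S_0$) with frequencies in $Z_l\cap[0,\pi N]$. They form an orthonormal basis on the layer, and we extend them by zero.

LEMMA 3.2. *Let $u$ have frequency ζ, and let ψ be a mode of a sand layer $S$ with frequency $\zeta_0\neq\zeta$. If $\min(\zeta,\zeta_0)\le\pi N/2$, then*

$$|(u,\psi)_S|\le C\sqrt\varepsilon\,\frac{1+\zeta}{|\zeta^2-\zeta_0^2|}. \tag{8}$$

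*Proof.* Average the identity $u_j=2\cos(m\zeta h)u_{j\pm m}-u_{j\pm2m}$ over $1\le m\le N/4$. This gives $\max|u|\le C\|u\|_{\rm layer}$ on each layer. Hence $|u|\le C$ in the sand and $|u|\le C\varepsilon^{-1/2}$ in the shale. Formula (6) with $j=\max(1,\lfloor N/(1+\zeta)\rfloor)$ gives $|\partial u|\le C(1+\zeta)\max|u|$.

At an interface, the eigenvalue equation says that the sand flux plus ε times the shale flux is zero. In the deflated problem this sum is $O(\varepsilon)$ instead, by (2). So the sand flux is at most $C\sqrt\varepsilon(1+\zeta)$.

Now use (7). We have $\partial\psi=0$ at the interfaces, and the top and bottom of the domain contribute nothing. Finally,

$$|[\zeta]^2-[\zeta_0]^2|=4N^2\left|\sin\tfrac{(\zeta+\zeta_0)h}2\sin\tfrac{(\zeta-\zeta_0)h}2\right|\ge c|\zeta^2-\zeta_0^2|.\qquad∎$$

Put $d=\varepsilon^{1/6}$. We sum the squares of (8), first over ψ and then over $u$, using Lemma 3.1 and $\langle u,\psi\rangle=(u,\psi)_S+O(\varepsilon h)$. This gives two facts.

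**(A)** If $\zeta\le\pi N/2$ and $\operatorname{dist}(\zeta,Z)\ge d$, then $\|\bar\sigma u\|\le Cd$.

**(B)** If $\zeta_0\le\pi N/2$ and $0<\rho\le1$, then $\sum_{|\zeta-\zeta_0|\ge\rho}\langle u,\psi\rangle^2\le C\varepsilon\rho^{-4}$. For small ε, therefore, some $u$ has $|\zeta-\zeta_0|<d$ and $|\langle u,\psi\rangle|\ge c$.

LEMMA 3.3. *For a function $f(y)$, the Gaussian variable $(e,\chi_if)$ has standard deviation at most $\|f\|$. Suppose that $\|f\|,\|z\|\le C$, that $|(f,z)|\ge c$, and that $z$ has total variation at most $\Gamma$, where $\Gamma\ge1$. Then the standard deviation is at least $c(i+\Gamma^2)^{-s}$.*

*Proof.* The variance is $\sum_j(1+i+j)^{-2s}(f,\hat\chi_j)^2$. Summation by parts gives $|(z,\hat\chi_j)|\le C\Gamma/(1+j)$. For a large constant $C'$, the terms $j>C'\Gamma^2$ therefore contribute less than half of $(f,z)$. Hence $\sum_{j\le C'\Gamma^2}(f,\hat\chi_j)^2\ge c$. ∎

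For small ε and each pair $(i,\zeta_0)\ne(0,0)$ with $i<N_x$ and $\zeta_0\in Z\cap[0,\pi N/2]$, choose $v=\chi_iu$ as in (B) and call it *heavy*. If also $i\ge1$ and $\lambda_v\le4N^2$, a checkerboard change of signs turns $v$ into an eigenvector with eigenvalue $8N^2-\lambda_v$. We call this vector heavy too.

For heavy $v$ the standard deviation of $c_v$ is at least $c\lambda_v^{-s}$. For the first kind this is Lemma 3.3 with $f=\bar\sigma u$ and $z=\psi$. For the second kind it follows from the trivial lower bound $(CN)^{-s}\|\bar\sigma v\|$. Since $\sum_{\lambda_v>0}\lambda_v^{-2}\le C$, a union bound shows that, with probability at least $1-C/K$,

$$|c_v|\le K(1+\lambda_v)\|\bar\sigma v\|\ \text{ for all }v,\qquad |c_v|\ge K^{-1}\lambda_v^{-s-2}\ \text{ for heavy }v. \tag{9}$$

We shall need many well separated heavy eigenvalues in every part of the spectrum. Write

$$\lambda(\omega)=8N^2\sin^2\frac{\omega}{\sqrt8N},\qquad\Omega=\sqrt2\pi N,$$

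and call $\omega\in[0,\Omega]$ heavy if $\lambda(\omega)$ belongs to a heavy eigenvector.

LEMMA 3.4. *Let $\beta>0$ and $L_0(\beta)\le L\le\min(N^{1/10},\varepsilon^{-1/12})$. Every interval of length $L$ in $[0,\Omega]$ contains at least $L^{2-\beta}$ heavy points at mutual distance at least $1/L$.*

*Proof.* By the reflection $\omega\mapsto\Omega-\omega$ it suffices to treat an interval $[\omega_0,\omega_0+L/4]\subset[0,\Omega/2]$ with $\omega_0\ge L/4$. Define $\omega_{ij}$ by $\lambda(\omega_{ij})=[\xi_i]^2+[\pi j]^2$ for $1\le i<N_x$ and $0\le j\le N/2$. Since $\pi j\in Z$, each $\omega_{ij}\le\Omega/2-1$ is within $2d\le2L^{-2}$ of a heavy point.

Suppose first that $\omega_0\ge L^3$. Given ω in the interval, put $\lambda=\lambda(\omega)$ and take the largest $i<N_x$ with $[\xi_i]^2\le\lambda$. The remainder is at most $C\lambda^{1/2}$. Subtracting the largest possible $[\pi j]^2$ leaves at most $C\lambda^{1/4}$. Thus ω is within $C\omega_0^{-1/2}\le CL^{-3/2}$ of some $\omega_{ij}$, which gives $cL^2$ separated points.

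Now let $\omega_0<L^3$. Consider the $m\ge cL^{3/2}\omega_0^{1/2}$ pairs with

$$\omega_0+1\le\xi_i\le\omega_0+L/8,\qquad 0\le\pi j\le\tfrac14\sqrt{\omega_0L}.$$

The numbers $(\xi_i^2+\pi^2j^2)^{1/2}$ lie well inside the interval and differ from $\omega_{ij}$ by $O(L^9/N^2)$. Sort them into bins of length $1/L$. Two pairs in one bin satisfy

$$|\xi_i^2-\xi_{i'}^2+\pi^2(j^2-j'^2)|\le4\omega_0/L.$$

If $j=j'$, this forces $i=i'$. Otherwise each of the $O(L^2)$ choices of $(i,i')$ leaves $O(\omega_0/L)$ nonzero values of $j^2-j'^2$, all at most $L^4$ in modulus. By the divisor bound, each value has $O(L^{\beta/2})$ representations. By Cauchy–Schwarz the number of occupied bins is at least

$$\frac{m^2}{m+C\omega_0L^{1+\beta/2}}\ge cL^{2-\beta/2}.$$

Keeping one point from every fourth occupied bin finishes the proof. ∎

## 4. THE RITZ VALUES

We fix $K$ and assume (9). From now on the threshold for "large $t$" may depend on $K$ and on the small parameters η and β.

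LEMMA 4.1. *Consider a spectrum in $(0,8N^2]$ whose $j$th point is at least $j/C_1$. For large $t\le N$ there are an integer $J\asymp t^2$ and a polynomial $G$ with the following properties, where $Y=J/C_1$. Let Π be the product of $1-\lambda/\lambda_v$ over any set of eigenvalues $\lambda_v\le Y$, and let $F=\Pi G$. Then $F(0)=1$, $\deg F\le k/2$, and*

$$|F|\le3^J\ \text{ on }[0,Y],\qquad |F(\lambda)|\le3^{-3J}(Y/\lambda)^J\ \text{ on }[Y,8N^2]. \tag{10}$$

*Moreover, $G(\lambda)\ge\exp(-C\lambda)$ for $0\le\lambda\le cY$.*

*Proof.* Take $J=\lfloor c_1t^2\rfloor$ with $c_1$ small, and let $m$ be the least odd integer above $9N/\sqrt Y$. With $\lambda=8N^2\sin^2\alpha$, the function $U=\sin m\alpha/(m\sin\alpha)$ is a polynomial in λ of degree $(m-1)/2$. It satisfies $U^2\le\min(1,Y/(9\lambda))$ and $U\ge1-C\lambda/Y$. Put $G=U^{4J}$. Then (10) follows from

$$|\Pi(\lambda)|\le\prod_{j\le J}\max(1,C_1\lambda/j)\le(3\max(1,\lambda/Y))^J.$$

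The degree of $F$ is at most $3J+18N\sqrt{C_1J}$, which is at most $k/2$ for small $c_1$. ∎

Include all eigenvalues up to $Y$ in Π. The minimizing property of $R_k$, with (5) and the first half of (9), gives for every ε and large $t$

$$\|e_k\|_A\le\exp(-ct^2). \tag{11}$$

This extends to $t>N$, since the energy error decreases and vanishes after $CN^2$ steps.

For the rest of this section and in Section 5, we fix $0<\beta<\eta/2<1/2$ and assume that $t$ is large and

$$t\le\min\{N^{1/20},\ (\log(1/\varepsilon))^{1/(2+\eta)}\}. \tag{12}$$

Put $E=\exp(t^{2+\beta})$. By (12), any fixed positive power of ε times any fixed power of $E$ is at most $\exp(-t^2)$ for large $t$. Let $r\ge2s+4$ be a fixed integer and let $|q|_*=\max_{\lambda_v>0}|c_vq(\lambda_v)|$.

LEMMA 4.2. *For every real polynomial $q$ of degree at most $k$ and every complex ω,*

$$|q(\lambda(\omega))|\le E\,(1+|\omega|)^r\exp(t|\operatorname{Im}\omega|)\,|q|_*. \tag{13}$$

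*In particular, $|q|,|q'|,|q''|\le E^2|q|_*$ on $[0,t^4]$.*

*Proof.* We use two classical facts [4] about a function of exponential type at most τ that is bounded by 1 on the real line. If it is entire, its $m$th derivative is bounded there by $\tau^m$ (Bernstein). If it is analytic in the closed upper half plane, it is bounded there by $\exp(\tau\operatorname{Im}\omega)$ (Phragmén–Lindelöf).

The function $f(\omega)=q(\lambda(\omega))$ is even, $2\Omega$-periodic, and of type at most $t$. Thus $|f(\omega)|(1+|\omega|)^{-r}$ attains its maximum over the real line at some $\omega_1\in[0,\Omega]$. The function

$$g(\omega)=f(\omega)\Big(\frac{\sin(\omega-\omega_1)}{\omega-\omega_1}\Big)^r$$

has type at most $2t$ and satisfies $|g|\le2^r|f(\omega_1)|$ on the real line.

Take $L=t^{1+\beta/4}$ and apply Lemma 3.4 with exponent $\beta/16$. It provides $m=\lfloor t^{2+3\beta/8}\rfloor$ separated heavy points in an interval of length $L$ containing $\omega_1$. At these points $|g|\le K(\omega_1+L)^r|q|_*$ by (9). Their Lagrange basis polynomials are at most $L^{2m}$ at $\omega_1$. Interpolation with remainder gives

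$$|f(\omega_1)|\le mL^{2m}K(\omega_1+L)^r|q|_*+2^r\frac{(2tL)^m}{m!}|f(\omega_1)|.$$

Since $tL/m\to0$, the last term is at most $|f(\omega_1)|/2$. This proves (13) for real ω, with $\sqrt E$ in place of $E$. For complex ω, apply the Phragmén–Lindelöf bound to $f(\omega)/(\omega+\mathrm i)^r$.

A complex λ within distance 1 of $[0,t^4]$ corresponds to some ω with $|\omega|\le2t^2$ and $|\operatorname{Im}\omega|\le2$. Cauchy's estimate then gives the last claim. ∎

The polynomial $R_k$ is orthogonal to all polynomials of lower degree with respect to $\nu=\sum\lambda_v^2c_v^2\delta_{\lambda_v}$. By Lemma 4.2 this measure has more than $k$ support points. The zeros $\theta_1<\dots<\theta_k$ of $R_k$ are the Ritz values, that is, the min–max values of $\int\lambda q^2d\nu/\int q^2d\nu$ over $\deg q<k$. By interlacing, $\theta_j\ge j/C_1$.

We now also assume

$$\operatorname{dist}(m/W^2,\mathbb Z)\ge c\,m^{-2}\qquad(m=1,2,\dots). \tag{14}$$

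This holds for almost every $W$ by the Borel–Cantelli lemma, and for example for $W=2^{1/4}$.

Let $\mu_1<\mu_2<\cdots$ be the distinct positive values of $[\xi_i]^2+[\zeta_0]^2$ with $\zeta_0\in Z\cap[0,\pi N]$. They form the spectrum of the isolated sand. Let $1\le X\le t^4$. The values below $X$ differ from $(i\pi/W)^2+\zeta_0^2$ by $O(X/N)$. Since $Z$ consists of integer multiples of $\pi/(2a_0\cdots a_n)$, conditions (12) and (14) show that distinct pairs $(i,\zeta_0)$ give values at least $cX^{-2}$ apart. Counting the pairs in a quarter disc gives $Wa_{\rm e}X/4\pi+O(\sqrt X)$ values. Hence

$$\sum_{\mu_j\le X}\frac1{\mu_j}=\frac{Wa_{\rm e}}{4\pi}\log X+O(1). \tag{15}$$

LEMMA 4.3. *The Ritz values have the following properties:*

(i) *$\theta_j\ge\mu_j-1/t$ if $\mu_j\le t^3$;*

(ii) *$\theta_j\le\mu_j+2/t$ if $\mu_j\le t^{2-\beta}$;*

(iii) *at most $Ct\sqrt X$ of them lie in $(0,X]$, for every $X\ge X_1:=t^{2+2\beta}$.*

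*Proof.* (i) In the span of the first $j$ Ritz vectors choose $q$ with $\int q^2d\nu=1$ that vanishes at $\mu_1,\dots,\mu_{j-1}$. Then $|q|_*\le C$. Consider an eigenvalue $0<\lambda_v<\mu_j-1/(2t)$ with vertical frequency ζ.

If $\operatorname{dist}(\zeta,Z)\ge d$, then $|c_v|\le CKt^3d$ by (A) and (9). Otherwise $\lambda_v$ is within $Ct^2d$ of one of $\mu_1,\dots,\mu_{j-1}$, and $|q(\lambda_v)|\le Ct^2dE^2$ by Lemma 4.2. Together these eigenvalues contribute at most $t^Cd^2E^4\le t^{-5}$ to $\int q^2d\nu$. Therefore

$$\theta_j\ge\int\lambda q^2d\nu\ge\Big(\mu_j-\frac1{2t}\Big)(1-t^{-5})\ge\mu_j-\frac1t.$$

(ii) Let $\tilde\mu_1,\dots,\tilde\mu_j$ be heavy eigenvalues within $Ct^2d$ of $\mu_1,\dots,\mu_j$. They are at least $t^{-5}$ apart, and $j\le Ct^{2-\beta}$. In Lemma 4.1 let Π run over all $\lambda_v\in(\mu_j+1/t,Y]$.

At $\tilde\mu_i$, each of the $O(\mu_j)$ factors of Π with $\lambda_v\le4\mu_j$ is at least $t^{-4}$. The other factors have product at least $\exp(-C\mu_j\log t)$. Hence $F(\tilde\mu_i)\ge\exp(-o(t^2))$.

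Let $\deg q<j$ and $\max_i|q(\tilde\mu_i)|=1$. Then $\int q^2F^2d\nu\ge\exp(-o(t^2))$ by (9). For $\lambda\ge Y$, Lagrange's formula gives $|q(\lambda)|\le j(t^5\lambda)^j=\exp(o(t^2))(\lambda/Y)^j$. So by (9) and (10),

$$\int_{\lambda>\mu_j+1/t}\lambda q^2F^2d\nu\le\exp(-ct^2).$$

The Rayleigh quotient is thus at most $\mu_j+2/t$ on the $j$-dimensional space of products $qF$, all of which have degree less than $k$.

(iii) We have $-X=\lambda(\mathrm i\omega)$ for some $0<\omega\le\sqrt X$, and $|R_k|_*\le1$ by (11). Each $\theta_j\le X$ contributes a factor of at least 2 to $R_k(-X)=\prod(1+X/\theta_j)$, and the other factors exceed 1. By (13), $\log R_k(-X)\le Ct\sqrt X$. ∎

By (iii), the Ritz values above $X_1$ contribute $O(t/\sqrt{X_1})=o(1)$ to $\sum1/\theta_j$. By (i), $\theta_j\le X_1$ implies $\mu_j\le X_1+1$. Combining (i), (ii), and (15) gives

$$\Big|\sum_{j=1}^k\frac1{\theta_j}-\frac{Wa_{\rm e}}{2\pi}\log t\Big|\le C\beta\log t+C. \tag{16}$$

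## 5. THE ERROR IN THE SHALE

We now evaluate $(e_k,\chi_0\varphi)$. Only eigenvectors with $i=0$ contribute, and for these $\sum_{\lambda_v>0}1/\lambda_v\le C$. By (5) and (11),

$$\sum_{i=0,\ \lambda_v>0}|c_vR_k(\lambda_v)|\le C\exp(-ct^2). \tag{17}$$

The interface values of the eigenvectors are bounded. So by (2), omitting $P$ in (5) changes the amplitude by $O(\exp(-ct^2))$.

Put $\mu=[\zeta_*]^2$. Identity (7) on $T_l$ reads

$$(\lambda_v-\mu)(u,\varphi)=\Phi(u):=\sum_{\text{ends of }T_l}u\,\partial\varphi,\qquad|\Phi(u)|\le C. \tag{18}$$

Fix $\rho\in(0,1]$ such that $Z\cup\bigcup_j(\pi/b_j)\mathbb Z$ has no point other than $\zeta_*$ within $2\rho$ of $\zeta_*$. Call $u$ *near* if $|\zeta-\zeta_*|<\rho$, and *far* otherwise. By (17) and (18), the far vectors contribute $O(\exp(-ct^2))$.

There are at most $C$ near vectors, and each has $|\zeta-\zeta_*|\le C\sqrt\varepsilon$. If $\|u\|_S\ge c$ on some sand layer, this follows from (8). Otherwise $\|u\|_T\ge c\varepsilon^{-1/2}$ on some shale layer, of thickness $b$ say. In local coordinates,

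$$u(y)\sin\zeta b=u(0)\sin\zeta(b-y)+u(b)\sin\zeta y$$

with bounded end values, so $|\sin\zeta b|\le C\sqrt\varepsilon$.

Expand $R_k$ to first order about μ. By Lemma 4.2 the remainder at a near eigenvalue is $O(\varepsilon E^2)$, while $|c_v(u,\varphi)|\le CK\varepsilon^{-1/2}$. Hence

$$(e_k,\chi_0\varphi)=\tau_0R_k(\mu)+\tau_1R_k'(\mu)+O(\exp(-ct^2)), \tag{19}$$

where $\tau_j=(e,\chi_0\bar\sigma z_j)$ and

$$z_0=\sum_{\rm near}(u,\varphi)u,\qquad z_1=\sum_{\rm near}\Phi(u)u.$$

**The coefficient $\tau_0$.** Completeness gives $\bar\sigma z_0=\varphi-\bar\sigma z$ with $z=\sum_{\rm far}(u,\varphi)u$, the kernel being included in this sum. By (18), $\|z\|_\sigma\le C$. So $\|\bar\sigma z_0\|\le C$ and $(\bar\sigma z_0,\varphi)=1+O(\sqrt\varepsilon)$. By Lemma 3.3, the standard deviation of $\tau_0$ lies between $c$ and $C$.

**The coefficient $\tau_1$.** Let $u$ be near, and let a sand layer $S$ meet $T_l$ at depth $y_0$. By (6) and the flux bound in the proof of Lemma 3.2,

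$$u(y)=u(y_0)\cos\zeta_*(y-y_0)+O(\sqrt\varepsilon)\quad\text{on }S.$$

If $S$ has a mode ψ of frequency $\zeta_*$, it follows that $u(y_0)=\psi(y_0)\langle u,\psi\rangle+O(\sqrt\varepsilon)$. If it has none, (8) gives $u(y_0)=O(\sqrt\varepsilon)$.

Let $\Psi=\sum\Phi(\psi)\psi$, summed over the modes of frequency $\zeta_*$ in the two adjacent sand layers. Then $\Phi(u)=\langle u,\Psi\rangle+O(\sqrt\varepsilon)$, and (B) gives $\|z_1-\Psi\|_\sigma\le C\sqrt\varepsilon$. In case (a), $\Psi=0$ and $\tau_1$ has standard deviation $O(\sqrt\varepsilon)$. In case (b), $\|\Psi\|_\sigma\ge c$, and by Lemma 3.3 the standard deviation lies between $c$ and $C$.

Outside a further event of probability $C/K$ we therefore have $|\tau_0|\le K$ and

- in case (a), $|\tau_0|\ge1/K$ and $|\tau_1|\le K\sqrt\varepsilon$;
- in case (b), $1/K\le|\tau_1|\le K$.

**The polynomial.** In case (a), μ has distance at least $c$ from all $\mu_j$, because $W^2$ is irrational. By Lemma 4.3 the same is true for all $\theta_j$. In case (b), exactly one $\mu_{j_0}$ equals μ. Then $|\theta_{j_0}-\mu|\le2/t$, and the other Ritz values keep a distance $c$ from μ.

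Let $\tilde R=R_k$ in case (a), and $\tilde R=R_k/(1-\lambda/\theta_{j_0})$ in case (b). Since $\sum\theta_j^{-2}\le C$, estimate (16) gives

$$\log|\tilde R(\mu)|=-\mu\sum\frac1{\theta_j}+O(1)=-(\gamma+O(\beta))\log t+O(1),$$

and also $\tilde R'(\mu)/\tilde R(\mu)=O(\log t)$.

In case (a), the term $\tau_1R_k'(\mu)=O(K\sqrt\varepsilon E^2)$ is negligible, so the first term of (19) dominates. In case (b), $R_k(\mu)=O(1/t)\tilde R(\mu)$ and $R_k'(\mu)=-(1/\mu+o(1))\tilde R(\mu)$, so the second term dominates. In both cases the amplitude is comparable to $|\tilde R(\mu)|$.

Finally, (13) at $\omega=0$ gives $1\le CE\|e_k\|_A$. Taking β small and $K$ large in terms of η, we arrive at the main result.

THEOREM 5.1. *Let $M=D$, let $W$ satisfy (14), and let the start error be (3). Let $\zeta_*$ be exposed and let γ be given by (4). For every $\eta\in(0,1)$ there is a $t_0$, independent of $N$ and ε, such that the following holds with probability at least $1-\eta$. For all $k=tN$ with*

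$$t_0\le t\le\min\{N^{1/20},\ (\log(1/\varepsilon))^{1/(2+\eta)}\},$$

*the errors of deflated CG satisfy*

$$\exp(-t^{2+\eta})\le\|e_k\|_A\le\exp(-ct^2),\qquad t^{-\gamma-\eta}\le|(e_k,\chi_0\varphi)|\le t^{-\gamma+\eta}.$$

*In particular, $\|e_k\|\ge t^{-\gamma-\eta}$.*

*Remark 5.1.* If all layers have thickness $a$, then $a_{\rm e}=2a$ and $\zeta_*=\pi/a$ is exposed, so $\gamma=\pi W/a$. If a shale layer has thickness $b>2\max a_l$, then $\zeta_*=\pi/b$ is exposed and $\gamma=\pi Wa_{\rm e}/(2b^2)$.

Let $k(\delta)$ be the first index from which the true error stays at most δ.

COROLLARY 5.1. *Take $M$, $W$, $e$, and γ as in Theorem 5.1, and let $0<\eta<1/2$. Put $\ell=\log(1/\varepsilon)$. If ε is small enough, $N\ge\ell^{10}$, and $\varepsilon\le\delta\le\ell^{-\gamma/2}$, then with probability at least $1-\eta$*

$$N\ell^{1/2-\eta}\le k(\delta)\le CN\ell^{1/2}.$$

*The upper bound also holds for diagonally scaled CG without deflation.*

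*Proof.* For the lower bound, apply the theorem at $k=\lceil N\ell^{1/2-\eta}\rceil$ with a parameter $\eta'<\eta/2$ so small that $(\gamma+\eta')(\frac12-\eta)<\gamma/2$. The upper bound follows from (1) and (11).

Without deflation, the $n$ lowest eigenvalues of $4N^2D^{-1}A$ are at least $c\varepsilon$ by (1). The others satisfy the hypothesis of Lemma 4.1, since $A\ge AP$. Multiply $F$ by the $n$ missing factors $1-\lambda/\lambda_v$. The proof of (11), applied in the eigenbasis of this matrix, then gives $\|e_k\|_A\le\varepsilon^{-n}\exp(-ct^2)$, and (1) applies again. ∎

## 6. THE IC PRECONDITIONER

In this section and the next, $M$ is either $D$ or the incomplete Choleski preconditioner without fill-in, with the nodes numbered row by row from the top left. Conditions (12) and (14) are not assumed. The sign $\lesssim$ means an inequality up to a factor $N^C$.

LEMMA 6.1. *We have $\|I-M^{-1}A\|_\infty\le1$, $A\le2M$, and $c_0D\le M\le3D$ with an absolute constant $c_0>0$.*

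*Proof.* The splitting $A=M-\mathcal R$ is regular, that is, $M^{-1}\ge0$ and $\mathcal R\ge0$ entrywise [11]. Since $A\mathbf 1\ge0$, the nonnegative matrix $M^{-1}\mathcal R$ has row sums at most 1. This gives the first two claims.

The last claim needs proof only for IC. The factor has at most three entries per column and $\operatorname{diag}M=D$, so $M\le3D$.

Let the node $m$ be the upper left corner of a cell of permeability σ. Let $w$ and $w'$ be the weights of its edges to the right neighbor $i$ and the lower neighbor $j$. By induction, each pivot lies between the total weight of the edges to later nodes and the diagonal entry of $A$. So the pivot $\kappa_m$ satisfies $w+w'\le\kappa_m\le4w$. The entries of $\mathcal R$ are $\mathcal R_{ij}=\mathcal R_{ji}=ww'/\kappa_m\ge\sigma/8$. Since

$$w(v_m-v_i)^2+w'(v_m-v_j)^2\ge\mathcal R_{ij}(v_i-v_j)^2,$$

we obtain $v^TMv\ge\sum_m\mathcal R_{ij}(v_i^2+v_j^2)$. This controls, with weight σ, one corner value of every cell below the top row. Cells in the top row have a corner where $v=0$. The inequality $A\le2M$ controls the differences along the edges, and $M\ge c_0D$ follows. ∎

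The Rayleigh quotient of $B$ on $\mathcal X$ is $4N^2v^TAM^{-1}Av/\|v\|_A^2$. So the eigenvalue bounds of Lemma 3.1 hold for IC as well, with $3C_1$ in place of $C_1$.

Let $Q$ be the $A$-orthogonal projection of $\mathcal X$ onto the vectors that vanish at all sand nodes, interfaces included. Then $(I-Q)v$ agrees with $v$ in the sand and is discrete harmonic in the shale. For $v\in\mathcal X$,

$$\|(I-Q)v\|_\infty\lesssim\|v\|_A\lesssim\|v\|_\infty,\qquad\|v\|_\infty\lesssim\varepsilon^{-1/2}\|v\|_A,\qquad\|Qv\|_A\lesssim\sqrt\varepsilon\,\|v\|_\infty. \tag{20}$$

For the first inequality, note that the oscillation of $v$ on each sand layer is $\lesssim\|v\|_A$. The conditions $\Delta_l(v)=0$ carry this bound down from the surface, and the maximum principle extends it to the shale. The other inequalities follow from the definition of $A$, from (1), and from $\|Qv\|_\infty\le2\|v\|_\infty$.

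By (2) and Lemma 6.1, $\|B\|_\infty\lesssim1$. So (20) gives $\|QB(I-Q)\|_A\lesssim\sqrt\varepsilon$. Taking adjoints, we obtain

$$\|(I-Q)BQ\|_A\lesssim\sqrt\varepsilon,\qquad\|QB-BQ\|_A\lesssim\sqrt\varepsilon. \tag{21}$$

THEOREM 6.1. *Suppose that some shale layer has thickness $b\ge K_0a_{\max}$, where $a_{\max}=\max(W,a_0,\dots,a_n)$ and $K_0$ is a suitable absolute constant. Let the start error be (3). There is a $C$ such that, for $\varepsilon\le N^{-C}$ and with probability at least $1-2/N$, deflated CG satisfies*

$$\|e_k\|\ge N^{-C}$$

*for all $k$ up to and including the first one with $\|e_k\|_A\le N^C\sqrt\varepsilon$.*

*Proof.* For $v\in\mathcal X$ and any α we have $\|v\|_A^2=(v-V\alpha)^TAv$. By Cauchy–Schwarz and $M\le3D$, the Rayleigh quotient of $v$ is at least $\|v\|_A^2/(3\|v-V\alpha\|_\sigma^2)$. If $Qv=0$, let $\alpha_l$ be the mean of $v$ on $S_l$. Poincaré's inequality in the sand and (20) in the shale give $\|v-V\alpha\|_\sigma^2\le2a_{\max}^2\|v\|_A^2$. So the quotient is at least $2\Lambda$ on $\ker Q$, where $\Lambda=1/(12a_{\max}^2)$.

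The lowest sine of the thick shale layer has quotient at most $(\pi^2/b^2+CN\varepsilon)/c_0$. For large $K_0$, the smallest eigenvalue $\lambda_1$ of $B$ is therefore at most $\Lambda/4$.

Let $Bv=\lambda v$ with $\lambda\le\Lambda$ and $\|v\|_A=1$. Then $(I-Q)(B-\lambda)(I-Q)v=-(I-Q)BQv$, so $\|(I-Q)v\|_A\lesssim\sqrt\varepsilon$ by (21). With (20) this gives $|v^TAe_0|\lesssim\sqrt\varepsilon\|e\|_\infty$. Also $\|e\|_\infty\lesssim1$ with probability at least $1-1/N$. Let $\nu_0$ be the spectral measure of $e_0$ in the $A$-inner product. We conclude that $m_0:=\nu_0([0,\Lambda])\lesssim\varepsilon$.

Consider the first step $k$ at which $\theta_1<\Lambda/2$. By interlacing with the previous step, all other Ritz values are at least $\Lambda/2$. So $q=R_k/(1-\lambda/\theta_1)$ satisfies $|q|\le1$ on $[0,\Lambda]$. The orthogonality relation $\int\lambda(\lambda-\theta_1)q^2d\nu_0=0$ then gives $\int_{\lambda>\Lambda}q^2d\nu_0\le m_0$. As $q(0)=1$, it follows that $\|e_{k-1}\|_A^2\le2m_0$.

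Thus $\theta_1\ge\Lambda/2\ge2\lambda_1$ for all $k\geq1$ in the stated range. Since $\theta_j\ge cj$ and $k\le CN^2$,

$$R_k(\lambda_1)\ge\exp\Big(-2\lambda_1\sum1/\theta_j\Big)\ge N^{-C}.$$

Let $f$ be a linear functional on $(\mathcal X,\|\cdot\|)$ of norm one with $fB=\lambda_1f$. Then $\|e_k\|\ge R_k(\lambda_1)|f(Pe)|$. The Gaussian variable $f(Pe)$ has standard deviation at least $(CN)^{-s}$. Its modulus therefore exceeds $(CN)^{-s}/N$ with probability at least $1-1/N$. ∎

## 7. A CHOICE OF ITERATION POLYNOMIALS

The preconditioner and the projection vectors are not the cause of the slow convergence. A polynomial that is small, with small divided differences, on the whole spectrum reduces the true error for every contrast.

THEOREM 7.1. *Let $M$ be $D$ or IC, and let $0<\varepsilon\le1$. For a polynomial $q$, let $|||q|||$ be its maximum modulus on the spectrum of $B$ plus its Lipschitz constant on that set. Then*

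$$\|q(B)v\|_\infty\le N^C\,|||q|||\,\|v\|_\infty\qquad(v\in\mathcal X).$$

*Proof.* We use a standard commutator estimate. In an $A$-orthonormal eigenbasis of $B$, the entries of $Qq(B)-q(B)Q$ are those of $QB-BQ$ multiplied by divided differences of $q$. Comparing Frobenius norms and using (21) gives $\|Qq(B)-q(B)Q\|_A\lesssim\sqrt\varepsilon\,|||q|||$. Now write

$$q(B)v=(I-Q)q(B)v+q(B)Qv+\big(Qq(B)-q(B)Q\big)v$$

and apply (20) to each term. In the last two terms the factors $\varepsilon^{-1/2}$ and $\sqrt\varepsilon$ cancel. ∎

The correction $z=e_0$ solves $Bz=4N^2PM^{-1}r_0$, where $r_k=Ae_k$ denotes the computable residual. To this system we can apply Chebyshev iteration for the interval $[1/(3C_1),8N^2]$, or unrestarted GMRES in the Euclidean inner product.

COROLLARY 7.1. *For both preconditioners, every start vector, and every $\varepsilon\in(0,1]$,*

$$\|e_k\|_\infty\le N^C\exp(-ct)\|e\|_\infty\ \ \text{(Chebyshev)},\qquad\|e_k\|_\infty\le N^C\exp(-ct^2)\|e\|_\infty\ \ \text{(GMRES)}.$$

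*For these methods and for deflated CG, $\|e_k\|_\infty\le N^C\|M^{-1}r_k\|_\infty$.*

*Proof.* The Chebyshev residual polynomial is at most $2\exp(-ct)$ on the interval. By Markov's inequality its derivative is at most $Ct^2$ times this bound, which proves the first claim.

Next let $q$ interpolate $1/\lambda$ on the spectrum. Then $|||q|||\le C$, so $\|v\|_\infty\lesssim\|Bv\|_\infty$ on $\mathcal X$. With (2) this proves the last claim.

GMRES minimizes the Euclidean norm of $Be_k$. Hence its error satisfies $\|e_k\|_\infty\lesssim|||q|||\,\|e\|_\infty$ for every $q$ with $\deg q\le k$ and $q(0)=1$. For large $t\le N$ take $q=F^2$, where Π in Lemma 4.1 contains all eigenvalues up to $Y$. On the spectrum $|F|\le3^{-3J}$, and on $[0,8N^2]$ Markov's inequality gives $|F'|\le t^23^J$. So $|||F^2|||\le\exp(-ct^2)$. The other values of $t$ follow from the monotonicity of the residual and from finite termination. ∎

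For example, take $N=\lceil\ell^{10}\rceil$ and $\delta=\ell^{-\gamma/2}$ in Corollary 5.1. Deflated CG then needs $N^{21/20+o(1)}$ iterations. Chebyshev iteration, whose steps are no more expensive, needs $O(N\log N)$. GMRES needs $O(N\sqrt{\log N})$, at the price of long recurrences.

The results also separate the two termination tests that occur in [16]. The Euclidean norm of $r_k$ is at most $\sqrt8\,\|e_k\|_A$, so by Theorems 5.1 and 6.1 it can be far smaller than the true error even after deflation. The preconditioned residual bounds the true error with a factor that depends on the mesh but not on the contrast.

## 8. CONCLUSIONS

Deflation removes the contrast from the condition number of the layered problem, but not from the convergence of the CG pressure. Under the assumptions of Theorem 5.1, the energy error decreases superlinearly while a shale mode decreases algebraically, with the exponent (4). In the range of Corollary 5.1, deflation improves the iteration count for the true error by at most a factor $(\log(1/\varepsilon))^{o(1)}$. With the same preconditioner and projection vectors, Chebyshev iteration and GMRES have error bounds independent of the contrast.

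The results assume exact arithmetic and are asymptotic. We have not estimated $t_0$ or optimized the powers of $N$, so the size of the effect at a given contrast such as $10^{-7}$ is not determined here. The two-sided law is proved for individual shale modes, and the norm of the error inherits only its lower bound. Whether the same exponent governs the IC preconditioner remains open.
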